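# The complexity of identifying effective scenarios in distributionally robust programs with total variation distance

Claude

*Autonomous unpublished manuscript*

**Abstract** A scenario of a distributionally robust program is effective if forcing its probability to zero lowers the optimal value. For total variation ambiguity, Rahimian, Bayraksan and Homem-de-Mello classify many scenarios from their costs at an optimal solution. We determine the work needed to classify the rest. Suppose that there are $m\ge2$ decision variables, that the costs are convex, Lipschitz and given by a subgradient oracle, and that changes of a sufficiently small size $\varepsilon$ must be detected. For every nominal distribution, positive radius and vector of costs at the optimum, $\Theta(\kappa m\log(1/\varepsilon))$ passes over the scenarios are necessary and sufficient, even with randomization. This is the cost of $\kappa$ complete solves. The number $\kappa$ is explicit, is positive whenever a scenario is unclassified, and can equal the number $n$ of scenarios. For explicitly given affine costs on a box in fixed dimension, we give an exact algorithm whose exponent in $n$ is arbitrarily close to $2-2/(m+1)$. Any smaller exponent would carry over to Hopcroft's problem.

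**Keywords** Distributionally robust optimization · Effective scenarios · Oracle complexity · Fine-grained complexity

**Mathematics Subject Classification** 90C15 · 90C47 · 90C60

## 1 Introduction

After solving a model under uncertainty, a decision maker often wants to know which scenarios are responsible for its optimal value. Consider a set $\Omega$ of $n$ scenarios with nominal distribution $\mathbf q$, convex costs $h_\omega$, and a compact convex set $\mathbb X\subset\mathbb R^m$. For $\gamma\in(0,1]$, let $\mathcal P$ be the set of distributions $\mathbf p$ with $\frac12\|\mathbf p-\mathbf q\|_1\le\gamma$. The distributionally robust problem is

$$\min_{x\in\mathbb X}\Big\{f(x):=\max_{\mathbf p\in\mathcal P}\ \mathbf p\cdot\mathbf h(x)\Big\}.\tag{DRSP-V}$$

Rahimian, Bayraksan and Homem-de-Mello [11] call $\omega$ *effective* if adding the constraint $p_\omega=0$ lowers the optimal value. One can test this by solving the problem again for each scenario. To avoid that expense, they give sufficient conditions that can be read off an optimal solution. These conditions leave some scenarios *undetermined*, all of them tied at the Value-at-Risk or at the largest cost.

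Could better conditions finish the classification cheaply? Failing that, could the re-solves share their work, given that they differ in only one scenario? We show that, in the worst case, the answer to both questions is essentially no.

Effective scenarios have since been studied for multistage problems [12] and for the Wasserstein distance [16], again through sufficient conditions. Zhou and Bayraksan [16] also relate effectiveness to a worst-case probability being always positive or always zero, which is our starting point in Sect. 3. For $\gamma=1$, effective scenarios are the support constraints of scenario optimization [3,4], which are computed in practice by screening and pruning [14]. We know of no earlier lower bound for identifying effective scenarios.

The closest lower bounds concern other tasks. Minimizing one convex function takes $\Theta(m\log(1/\varepsilon))$ oracle calls [9], also for randomized algorithms [2]. Finite sums are treated in [1,15]. Padmanabhan, Woodruff and Zhang [10] reduce one regression problem per column of a matrix to computing all its $\ell_p$ sensitivities. In our setting the minimizer is already known, and the number of independent hard problems grows with $n$ even when $m=2$.

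The contributions are as follows.

(i) For each possible outcome of solving (DRSP-V) with $m\ge2$, we find the oracle complexity of high-accuracy identification up to absolute constants. In particular, the conditions of [11] cannot be extended using the same information, and a single undetermined scenario already costs a complete solve.

(ii) When scenarios are evaluated one at a time, deterministic high-accuracy identification can require $\Theta(n^2\log(1/\varepsilon))$ evaluations in any fixed dimension $m\ge2$. Solving the problem takes $O(n\log(1/\varepsilon))$.

(iii) For affine costs on a box, we give a subquadratic exact algorithm in fixed dimension and a dimension-preserving reduction from Hopcroft's problem. The reduction also gives a quadratic lower bound in variable dimension, conditional on the Strong Exponential Time Hypothesis (SETH).

Section 2 defines the identification problem, and Sect. 3 describes the undetermined scenarios. Section 4 states and proves the main results. Section 5 concludes. Two lemmas, labeled "A-", are in the Appendix.

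## 2 The identification problem

### 2.1 Motivating example

*Example 1* Take three equally likely scenarios, $\gamma=1/3$, $\mathbb X=[-1,1]$ and $\mathbf h(x)=(x,-x,0)$. Then $f(x)=2|x|/3$ and $x^*=0$. Removing the first or second scenario lowers the optimal value to $-1/3$, while removing the third leaves it at $0$. Permuting the costs changes neither $f$ nor $\mathbf h(x^*)$, but it changes which scenario is ineffective. □

So more information about the costs is needed. We now define how it is counted.

### 2.2 Definitions

Translate a given optimal solution to $x^*=0$. Put $\mathbf c=\mathbf h(0)$ and $v=\max_{\mathbf p\in\mathcal P}\mathbf p\cdot\mathbf c$. We call $(\mathbf q,\gamma,\mathbf c)$ the *report*. Define

$$f_\omega(x)=\max\{\mathbf p\cdot\mathbf h(x):\mathbf p\in\mathcal P,\ p_\omega=0\},\qquad \Delta_\omega=v-\min_{\mathbb X}f_\omega,$$

with $\max\emptyset=-\infty$. Scenario $\omega$ is effective exactly when $\Delta_\omega>0$.

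Unmarked norms and all Lipschitz constants refer to $\ell_\infty$. In the oracle results, an *instance* has $\mathbb X\subseteq[-1,1]^m$ and costs that are convex and 1-Lipschitz on $\mathbb R^m$.

An *evaluation* returns $h_\omega(x)$ and one subgradient, chosen by the oracle, for one $\omega$ and one $x\in\mathbb X$. A *pass* evaluates all scenarios at one point. In a two-stage program, an evaluation is one second-stage solve.

**Definition 1** An algorithm that is given $\mathbb X$, $x^*$ and the report *identifies at accuracy* $\varepsilon$ if it labels $\omega$ ineffective whenever $\Delta_\omega=0$ and effective whenever $\Delta_\omega\ge\varepsilon$. A randomized algorithm need only get each such label right with probability at least $2/3$.

Our unit of comparison is the center-of-gravity method [9]. For any convex 1-Lipschitz function on $\mathbb X$, this deterministic method queries a point with value within $\varepsilon/2$ of the minimum in $O(m\log(1/\varepsilon))$ calls.

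## 3 Worst-case probabilities and undetermined scenarios

### 3.1 The worst-case face

Write $\mathbb Q$ for nominal probability. Let $\eta=\min\{t:\mathbb Q(\mathbf c\le t)\ge\gamma\}$ if $\gamma<1$, and $\eta=\max\mathbf c$ if $\gamma=1$. Set

$$T=\{\omega:c_\omega=\eta\},\quad M=\{\omega:c_\omega=\max\mathbf c\},\quad r=\mathbb Q(\mathbf c\le\eta)-\gamma,\quad b=\mathbb Q(T)-r.$$

Let $\theta\le1$ be the smallest positive number among $\gamma$, $r$, the $q_\omega$ and the differences $c_\omega-c_{\omega'}$.

Since $\frac12\|\mathbf p-\mathbf q\|_1=1-\sum_\omega\min\{p_\omega,q_\omega\}$, we have

$$\mathcal P=\Big\{\mathbf z+\mathbf z':\ \mathbf 0\le\mathbf z\le\mathbf q,\ \sum z_\omega=1-\gamma,\ \mathbf z'\ge\mathbf 0,\ \sum z'_\omega=\gamma\Big\}.\tag{1}$$

Hence the face $\Phi=\{\mathbf p\in\mathcal P:\mathbf p\cdot\mathbf c=v\}$ consists of the sums in (1) with

$$z_\omega=q_\omega\ \text{ if }c_\omega>\eta,\qquad z_\omega=0\ \text{ if }c_\omega<\eta,\qquad \sum_{T}z_\omega=r,\qquad z'_\omega=0\ \text{ off }M.\tag{2}$$

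Put $\Phi_\omega=\{\mathbf p\in\Phi:p_\omega=0\}$, $\sigma(\mathbf w)=\max_\Phi\mathbf p\cdot\mathbf w$ and $\sigma_\omega(\mathbf w)=\max_{\Phi_\omega}\mathbf p\cdot\mathbf w$.

**Lemma 1** *We have $f(x)\ge v+\sigma(\mathbf h(x)-\mathbf c)$. If $\Phi_\omega\ne\emptyset$, then also $f_\omega(x)\ge v+\sigma_\omega(\mathbf h(x)-\mathbf c)$. Both are equalities when $\|\mathbf h(x)-\mathbf c\|\le\theta/2$.*

*Consequently, $0$ is optimal if and only if $\sigma(\mathbf h(x)-\mathbf c)\ge0$ on $\mathbb X$. In that case, a scenario with $\Phi_\omega\neq\emptyset$ is effective if and only if $\sigma_\omega(\mathbf h(x)-\mathbf c)<0$ for some $x\in\mathbb X$.*

*Proof* The inequalities hold because $\Phi\subseteq\mathcal P$. Suppose $\|\mathbf h(x)-\mathbf c\|\le\theta/2$. Then some ordering of $\Omega$ is non-increasing for both $\mathbf c$ and $\mathbf h(x)$. Put $\mathbf z'$ on the first scenario and fill $\mathbf z$ greedily in this order. The result maximizes both linear functions, so it lies in $\Phi$ and gives equality. For $f_\omega$, skip $\omega$ in the ordering.

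Finally, $\sigma(\mathbf h(\cdot)-\mathbf c)$ and $\sigma_\omega(\mathbf h(\cdot)-\mathbf c)$ are convex and vanish at $0$. If either is negative somewhere in $\mathbb X$, it is negative arbitrarily close to $0$, where equality applies. □

### 3.2 Undetermined scenarios

If $\Phi_\omega=\emptyset$, then $f_\omega(0)<v$ and $\omega$ is effective. If $\Phi_\omega=\Phi$, then $\omega$ is ineffective by Lemma 1. The remaining scenarios form the set

$$U=\{\omega:\emptyset\ne\Phi_\omega\ne\Phi\}.$$

By (2), it has the following description.

- If $T\ne M$, it consists of the $\omega\in T$ with $0<q_\omega\le b$, provided $r>0$, and the $\omega\in M$ with $q_\omega=0$, provided $|M|\ge2$.
- If $T=M$, it consists of the $\omega\in T$ with $q_\omega\le b$, provided $|M|\ge2$.

These are the scenarios left open by Theorems 1–3 of [11], where the hypothesis of Theorem 3 amounts to $q_\omega>b$. Define

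$$k=\max\{|S|:S\subseteq U,\ q_\omega>0\text{ on }S,\ \mathbb Q(S)\le r\},\qquad \kappa=\min\{|U|,\ k+m\}.$$

Both numbers are computed from the report by sorting.

## 4 The complexity of identification for DRSP-V

### 4.1 Main results

Below, $C$ is a sufficiently large absolute constant. The first theorem holds for each report separately.

**Theorem 1** (Number of passes) *Fix $m\ge2$, any report, and $0<\varepsilon\le(\theta/2n)^C$.*

*(i) A deterministic algorithm identifies at accuracy $\varepsilon$ with at most $C\kappa m\log(1/\varepsilon)$ passes.*

*(ii) Every randomized algorithm that identifies at accuracy $\varepsilon$ makes at least $C^{-1}\kappa m\log(1/\varepsilon)$ passes in expectation on some instance with this report. In that instance $\mathbb X$ is a polytope, the costs are piecewise linear, and $x^*$ is the unique optimal solution.*

A finite maximum of affine functions is the value of a linear program, so the hard instances are two-stage linear programs.

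Two cases illustrate the formula. If $\mathbf q$ is uniform, $\mathbf c$ is constant and $1/n\le\gamma\le1/2$, then $\theta=1/n$, $U=\Omega$ and $k=\lfloor(1-\gamma)n\rfloor$. Re-solving once per scenario is then optimal up to a constant factor. If $\gamma=1$ and $|M|\ge m$, then $\kappa=m$. Finding the support constraints of a min-max program therefore takes $\Theta(m^2\log(1/\varepsilon))$ passes.

One might hope to save work by evaluating only a few scenarios at each point. The next theorem limits that saving.

**Theorem 2** (Number of evaluations) *In the setting of Theorem 1, suppose $k\ge6$. Every deterministic algorithm that identifies at accuracy $\varepsilon$ makes at least $C^{-1}k^2\log(1/\varepsilon)$ evaluations on some instance with this report. For fixed $m$ and $k$ proportional to $n$, the deterministic complexity is therefore $\Theta(n^2\log(1/\varepsilon))$.*

The last theorem drops the oracle. An *affine instance* has costs $h_\omega(x)=c_\omega+g_\omega\cdot x$, a box $\mathbb X$, and optimal solution $x^*=0$. Its data are ratios of $L$-bit integers with a common denominator, where $L\ge\log n$.

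*Hopcroft's problem* asks whether any of $N$ given points in $\mathbb R^m$ lies on any of $N$ given hyperplanes. We take the coordinates and coefficients to be $L$-bit integers, with $L\ge\log N$. The standard upper bound for this problem has exponent $2-2/(m+1)$; see [5].

**Theorem 3** (Affine costs)

*(i) For fixed $m$ and $\zeta>0$, all effective scenarios of an affine instance can be found exactly with $n^{2-2/(m+1)+\zeta}\,\mathrm{poly}(L)$ arithmetic operations.*

*(ii) If they can be found in dimension $m$ in time $n^\mu\mathrm{poly}(m,L)$, where $\mu\ge1$, then Hopcroft's problem in $\mathbb R^m$ can be solved in time $N^\mu\mathrm{poly}(m,L)$.*

*(iii) Under SETH, no algorithm finds them in all dimensions in time $n^{2-\zeta}\mathrm{poly}(m,L)$, for any $\zeta>0$.*

In contrast, the ellipsoid method solves an affine instance in time $n\,\mathrm{poly}(m,L)$.

### 4.2 Proofs

#### 4.2.1 Preliminary results

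The lower bounds hide independent convex problems in different directions from $x^*$, so that removing one scenario exposes one problem. Fix a report and put

$$A=25n/\theta,\qquad\delta=\theta/(6A),\qquad\beta=\theta/(4n^3).$$

**Lemma 2** *Let $Y\subseteq[-1,1]^{m-1}$ be a polytope. Let each $G_\omega$ be convex and $A$-Lipschitz on $\mathbb R^{m-1}$, with $|G_\omega|\le A$ and $\sigma(\mathbf G)>0$ on $Y$. Then there is an instance on $\mathbb X=\{(s,sy):0\le s\le1,\ y\in Y\}$ with the given report and unique optimal solution $0$, in which*

$$\Delta_\omega=\delta\Big(-\min_{y\in Y}\sigma_\omega(\mathbf G(y))\Big)_+\qquad(\omega\in U).$$

*An evaluation of $h_\omega$ can be answered from one evaluation of $G_\omega$ on $Y$. If $G_\omega$ is piecewise linear, so is $h_\omega$.*

*Proof* Define

$$h_\omega(s,x')=c_\omega+\delta\sup\{(G_\omega(y)-g\cdot y)s+g\cdot x':\ y\in Y,\ g\in\partial G_\omega(y)\}.$$

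Each linear function in the supremum is $3A$-Lipschitz. So $h_\omega$ is $\theta/2$-Lipschitz and $\|\mathbf h-\mathbf c\|\le\theta/2$ on $\mathbb X$. Moreover, $h_\omega(s,sy)=c_\omega+\delta sG_\omega(y)$. Lemma 1 gives

$$f(s,sy)=v+\delta s\,\sigma(\mathbf G(y)),\qquad f_\omega(s,sy)=v+\delta s\,\sigma_\omega(\mathbf G(y)).$$

This proves uniqueness and the formula for $\Delta_\omega$. Any $g\in\partial G_\omega(y)$ yields a linear function attaining the supremum at $(s,sy)$, and hence a subgradient. At the origin we use a fixed $y$. If $G_\omega$ has finitely many pieces, the supremum reduces to a finite maximum. □

A *test function* is a convex, $\frac14$-Lipschitz function $u:\mathbb R^d\to\mathbb R$ with $|u(0)|\le\frac14$.

**Proposition 1** *Let $K,J,d$ be positive integers satisfying either*

*(a) $K+J+1\le k$ and $d=m-1$, or*

*(b) $J=1$, $K\le\min\{|U|,m/2\}$ and $d=m-K$.*

*There are a polytope $\mathbb X$ and distinct $\omega_1,\dots,\omega_K\in U$ with the following property. Given test functions $u_{ij}$ for $i\le K$ and $j\le J$, with means $\bar u_i=J^{-1}\sum_ju_{ij}$, there is an instance on $\mathbb X$ with the given report and unique optimal solution $0$ such that:*

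*(i) if $\bar u_i\ge0$ everywhere, then $\Delta_{\omega_i}=0$;*

*(ii) $\Delta_{\omega_i}\ge-\delta\beta\,\bar u_i(\xi)$ whenever $\|\xi\|\le1/3$;*

*(iii) an evaluation can be answered from at most two evaluations of test functions, and so can a whole pass if $J=1$;*

*(iv) the costs are piecewise linear if the test functions are.*

*Proof* In each case we construct $\mathbf G$ and apply Lemma 2. Part (iv) will be clear from the formulas.

*Case (a).* Choose $S=\{\omega_0,\omega_1,\dots,\omega_K,\omega'_1,\dots,\omega'_J\}\subseteq U$ with positive nominal probabilities and $\mathbb Q(S)\le r$. By Sect. 3.2, $S\subseteq T$ and $q_\omega\le b$ on $S$. Let $Y=[-1,1]^d$ and $t_i=(2i-1-K)/K$. Define

$$\ell_i(y)=5+y_1^2-(y_1-t_i)^2,\qquad W_j(y)=\max_{i\le K}\big\{\ell_i(y)+\beta u_{ij}\big(K(y-t_ie_1)\big)\big\}.$$

Each $\ell_i$ is affine, with values in $[2,6]$ on $Y$. The terms $\beta u_{ij}$ are at most $K^{-2}$ in absolute value there, so $1\le W_j\le7$. Set

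$$H_{\omega_0}=7/\theta,\qquad H_{\omega_i}=\ell_i/q_{\omega_i},\qquad H_{\omega'_j}=W_j/(Jq_{\omega'_j}),\qquad H_\omega=0\ \text{ off }S.$$

On $Y$, the vector $\mathbf H$ is positive on $S$ and largest at $\omega_0$. To maximize $\mathbf p\cdot\mathbf H$ over (2), take $\mathbf z=\mathbf q$ on $S$ and place the rest of the mass $r$ in $T\setminus S$. If $T=M$, put $\mathbf z'$ on $\omega_0$. Otherwise $\mathbf H$ vanishes on $M$. With $\bar W=J^{-1}\sum_jW_j$, this gives

$$\sigma(\mathbf H)=\Lambda+\bar W,\qquad\Lambda:=\sum_i\ell_i+\frac7\theta\big(q_{\omega_0}+\gamma\mathbf 1_{\{T=M\}}\big).$$

The unused capacity of $T\setminus S$ is $b\ge q_{\omega_i}$, so it can absorb the mass of $\omega_i$. Hence $\sigma_{\omega_i}(\mathbf H)=\Lambda+\bar W-\ell_i$.

Let $G_\omega=H_\omega-\Lambda$, which is convex because $\Lambda$ is affine. On $Y$ we have $0\le\Lambda\le\sigma(\mathbf H)\le7/\theta$, and $G_\omega$ is $(3/\theta+2K)$-Lipschitz. So the bounds required by Lemma 2 hold. Furthermore,

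$$\sigma(\mathbf G)=\bar W\ge1,\qquad\sigma_{\omega_i}(\mathbf G)=\bar W-\ell_i\ge\beta\,\bar u_i\big(K(y-t_ie_1)\big).\tag{3}$$

This proves (i).

Now let $y=t_ie_1+\xi/K$ with $\|\xi\|\le1/3$. Then $y\in Y$, and for $i'\ne i$,

$$\ell_i(y)-\ell_{i'}(y)\ge\Big(\frac{25}9-\frac19\Big)K^{-2}>2K^{-2}.$$

So index $i$ attains the maximum in every $W_j$, and the last inequality in (3) is an equality. This proves (ii).

Every $y_1\in[-1,1]$ is within $1/K$ of some $t_i$. An index $i'$ can therefore attain the maximum in $W_j(y)$ only if $(y_1-t_{i'})^2\le3K^{-2}$. At most two indices satisfy this, and they depend only on $y$. This proves (iii).

*Case (b).* Choose any distinct $\omega_1,\dots,\omega_K\in U$. Write $y=(a_1,\dots,a_{K-1},\xi)$ and $a_K=1-\sum_{i<K}a_i$. Let $Y$ be given by $a_1,\dots,a_K\ge0$ and $\|\xi\|\le1$. Put $H_{\omega_i}=a_i$, put $H_\omega=0$ for the other scenarios, and define

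$$G_\omega=H_\omega+\beta\max\Big\{-1,\ \max_i\big[u_{i1}(\xi)-4(1-a_i)\big]\Big\}.$$

These functions are convex, $(K+2)$-Lipschitz and at most $2$ in absolute value on $Y$.

Starting from any point of $\Phi$, we can give a chosen $\omega'\in U$ mass at least $\theta$, staying in $\Phi$ and increasing no other entry. Indeed, if $\omega'\in M$, move all of $\mathbf z'$ to $\omega'$. Otherwise $\omega'\in T$ and $q_{\omega'},r>0$, and we move mass within $T$ until $z_{\omega'}=\min\{q_{\omega'},r\}$. Applying this to the largest available coordinate of $a$ gives

$$\sigma(\mathbf H)\ge\theta/K\ge4\beta,\qquad\sigma_{\omega_i}(\mathbf H)\ge\theta(1-a_i)/K\ge4\beta(1-a_i).$$

Thus $\sigma(\mathbf G)\ge3\beta$ and $\sigma_{\omega_i}(\mathbf G)\ge\beta u_{i1}(\xi)$. Since $|u_{i'1}|\le\frac12$ on the cube for every $i'$, the latter is an equality when $a_i=1$. This proves (i) and (ii).

Term $i$ can attain the outer maximum only if $a_i\ge5/8$. This holds for at most one $i$, which proves (iii). □

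Case (b) with constant test functions shows that each scenario in $U$ is effective in one instance and ineffective in another with the same report.

#### 4.2.2 Proofs of the oracle bounds

*Proof of Theorem 1(i)* Scenarios outside $U$ need no passes, so assume $U\ne\emptyset$. We first discard all but $k+m+3$ scenarios of $U$, using an accuracy certificate in the sense of [8].

Run the center-of-gravity method on $\sigma(\mathbf h(x))$, whose minimum is $v$ by Lemma 1. Pass $t$ gives a maximizer $\mathbf p^t\in\Phi$ and affine minorants $l^t_\omega$ of the costs. The function $\max_t\mathbf p^t\cdot\mathbf l^t$ is convex, 1-Lipschitz and consistent with all the answers. The guarantee of the method applies to it as well, so its minimum is at least $v-\varepsilon/2$.

By the minimax theorem, there are convex weights $\lambda_t$ with $\sum_t\lambda_t\mathbf p^t\cdot\mathbf l^t\ge v-\varepsilon/2$ on $\mathbb X$. Write this function as $\bar{\mathbf p}\cdot\mathbf l$. Here $\bar{\mathbf p}=\sum_t\lambda_t\mathbf p^t\in\Phi$, and each $l_\omega\le h_\omega$ is a convex combination of the $l^t_\omega$.

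Consider the pairs $(\mathbf z,\mathbf z')$ satisfying (1) and (2) for which $(\mathbf z+\mathbf z')\cdot\mathbf l=\bar{\mathbf p}\cdot\mathbf l$ as affine functions. They form a nonempty polytope defined by bounds on the variables and $m+3$ equations. At a vertex, at most $m+3$ variables are not at a bound. By the definition of $k$, at most $k$ scenarios of $U$ have $z_\omega=q_\omega>0$. So $\mathbf p=\mathbf z+\mathbf z'$ has at most $k+m+3$ positive entries in $U$.

If $p_\omega=0$, then $f_\omega\ge\mathbf p\cdot\mathbf l\ge v-\varepsilon/2$, and we may label $\omega$ ineffective. For every other $\omega\in U$, run the method on $f_\omega$, and label $\omega$ effective exactly when a value below $v$ is found. The total is at most $\kappa+4$ runs. □

*Proof of Theorem 1(ii)* Assume $U\neq\emptyset$. Apply Proposition 1 with $J=1$ and the larger of

$$K_a=k-2\quad\text{(case (a))},\qquad K_b=\min\{|U|,\lfloor m/2\rfloor\}\quad\text{(case (b))}.$$

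In both cases $d\ge m/2$. Either $K_b=|U|\ge\kappa$, or $\kappa\le(k-2)+(m+2)\le K_a+5K_b$. Hence $K\ge\kappa/6$.

Let $R$ be the largest integer with $\delta\beta16^{-R}/6\ge\varepsilon$. Since $\delta\beta=\theta^3/(600n^4)$, the assumption on $\varepsilon$ makes $R$ at least a constant multiple of $\log(1/\varepsilon)$.

Draw independent uniform sign arrays $\pi_1,\dots,\pi_K$, and use the functions $u^\pi$ of Lemma A-1. Let $\mathcal I_0$ be the instance with $u_{i1}=(u^{\pi_i})_+$ for all $i$. Let $\mathcal I_i$ differ from it only in that $u_{i1}=u^{\pi_i}$. By Proposition 1, $\Delta_{\omega_i}=0$ in $\mathcal I_0$ and $\Delta_{\omega_i}\ge\varepsilon$ in $\mathcal I_i$. The oracle evaluates test functions by the inspection in Lemma A-1, and by any fixed rule if the inspection does not stop.

Run the algorithm on $\mathcal I_0$, and let $P$ be its expected number of passes. The run depends only on the algorithm's random bits and the signs read so far. So the unread signs remain independent and uniform. Each newly read sign stops its inspection with probability at least $1/2$, and a pass involves at most two inspections. The expected number of distinct signs read is therefore at most $4P$.

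Unless all $dR$ signs of $\pi_i$ are read, the runs on $\mathcal I_0$ and $\mathcal I_i$ coincide. The required labels of $\omega_i$ differ, so all these signs are read with probability at least $1/3$. Summing over $i$ gives $4P\ge KdR/3$. Some fixed choice of the arrays attains this average. □

*Proof of Theorem 2* Use case (a) with $J=4\lfloor k/6\rfloor\ge k/3$ and $K=k-1-J\ge k/6$. Let the test functions depend only on their first coordinate. With $\alpha$ as in Lemma A-2, let $R$ be the largest integer such that $\delta\beta(\alpha/4)^{2R+2}/9\ge\varepsilon$. Again $R$ is of order $\log(1/\varepsilon)$.

For each $i$, answer queries to $u_{i1},\dots,u_{iJ}$ with a separate copy of the adversary in Lemma A-2. Suppose the algorithm stops after fewer than $KRJ/8$ evaluations. Then some copy $i$ has received fewer than $RJ/4$ queries. All answers are consistent with one instance in which $\Delta_{\omega_i}=0$ and with another in which $\Delta_{\omega_i}\ge\varepsilon$. The algorithm fails on one of them.

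The upper bound follows from Theorem 1(i), since a pass is $n$ evaluations. □

*Remark 1* The assumption $m\ge2$ is necessary. If $m=1$, $\omega\in U$ and $\Delta_\omega\ge\varepsilon$, then $f_\omega(0)=v$ and a minimizer of $f_\omega$ is at distance at least $\varepsilon$ from $0$. By convexity, $f_\omega<v$ at a feasible point among $\pm\varepsilon/2$. So two passes suffice.

#### 4.2.3 Proof of the bounds for affine costs

We use three published results.

- For fixed $m$, $\zeta>0$ and $N\le s\le N^m$, one can preprocess $N$ weighted points in $\mathbb R^m$ in $O(s^{1+\zeta})$ operations so that the total weight in any halfspace is found in $O(N^{1+\zeta}/s^{1/m})$ operations [6].
- A convex piecewise linear function can be minimized exactly over a rational box from values and subgradients, in oracle time polynomial in the dimension and the bit lengths of the box and of one piece [7, Chap. 6].
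- Let a convex body be given by an inner ball, an outer ball and a weak membership oracle, which may err within a requested distance of the boundary. A linear function can be maximized over the body to any number of bits in oracle-polynomial time [7, Sect. 4.3].

*Proof of Theorem 3(i)* For $\omega\in U$, linear programming duality in (2) gives $\sigma_\omega(\mathbf h(x)-\mathbf c)=\min_\tau F_\omega(x,\tau)$, where

$$F_\omega(x,\tau)=\sum_{c_j>\eta}q_jg_j\cdot x+\gamma\max_{j\in M\setminus\{\omega\}}g_j\cdot x-r\tau+\sum_{j\in T\setminus\{\omega\}}q_j(g_j\cdot x+\tau)_+.\tag{4}$$

The same formula without the deletions gives $\sigma$. We may restrict $|\tau|$ to at most $\max_{j}\max_{x\in\mathbb X}|g_j\cdot x|$. By Lemma 1, it suffices to minimize each $F_\omega$. This takes $\mathrm{poly}(L)$ values and subgradients, at points of bit length $\mathrm{poly}(L)$.

The first sum in (4) is precomputed. The last sum and a subgradient of it are obtained from the total of $(q_j,q_jg_j)$ over the points $g_j$, $j\in T$, in a halfspace. The maximum is found by bisection with $\mathrm{poly}(L)$ halfspace counts over $M$. The mean of the maximizing $g_j$ is a subgradient of it and is obtained from one more halfspace sum. In every query we subtract the contribution of $\omega$.

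Thus two data structures, one for $T$ and one for $M$, serve all scenarios. They receive $n\,\mathrm{poly}(L)$ queries. Choosing $s=N^{2m/(m+1)}$ for a structure on $N\le n$ points, and adjusting $\zeta$, proves the bound. □

*Proof of Theorem 3(ii) and (iii)* We proceed in three steps.

*Step 1: incidences from function values.* Translate the points and hyperplanes by $(E,E^2,\dots,E^m)$ with $E=2^{L+3}$. The constant term of each hyperplane becomes at least $E/2$ in absolute value. So each hyperplane has the form $\{a:a\cdot y=1\}$ with $\|y\|\le1/2$. For the translated points $a_1,\dots,a_N$, let

$$\varphi(y)=\sum_j(a_j\cdot y-1)_+,\qquad y\in Y:=[-1,1]^m.$$

For a sufficiently small $\rho>0$ of polynomial bit length,

$$\varphi((1+\rho)y)+\varphi((1-\rho)y)-2\varphi(y)=\rho\,|\{j:a_j\cdot y=1\}|.$$

It therefore suffices to compute $3N$ values of $\varphi$ to polynomially many bits.

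*Step 2: one instance tests many minorants.* Suppose we are given $B>0$ and at most $3N$ functions

$$\ell_i(y)=w_i(1+g_i\cdot y)-B,\qquad0<w_i\le B,\quad\|g_i\|_1\le1.\tag{5}$$

We decide for each $i$ whether $\ell_i\le\varphi$ on $Y$. Let $T$ consist of scenarios with $c_\omega=0$ and the following pairs of weight $w_\omega$ and gradient $g_\omega$:

$$(1,-a_j)\ \text{ for each }j,\qquad(w_i,g_i)\ \text{ for each }i,\qquad(2B,\pm e_l)\ \text{ for }l\le m.$$

Put $Z=2\sum_Tw_\omega$ and $q_\omega=w_\omega/Z$ on $T$. Add a scenario with constant cost $-1$ and probability $\frac12-B/Z$. Add another with cost $1+g_0\cdot x$ and probability $B/Z$. Take $\gamma=\frac12$ and $\mathbb X=Y$.

Then $\eta=0$, $b=B/Z$ and $r=\frac12-B/Z>0$, so each scenario $i$ lies in $U$. Choose $g_0=-(1-r)^{-1}\sum_Tq_\omega g_\omega$. Using $t_+-t=(-t)_+$, formula (4) becomes

$$Z\sigma(\mathbf h(x)-\mathbf c)=\min_\tau\Big\{B\tau+\sum_{\omega\in T}w_\omega(-g_\omega\cdot x-\tau)_+\Big\}.$$

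For $Z\sigma_i$, subtract $w_i(g_i\cdot x+\tau)_+$ inside the braces.

When $\tau<\|x\|$, a term of weight $2B$ is active, so both expressions decrease in $\tau$. We may thus assume $\tau\ge\|x\|$ and write $x=\tau y$ with $y\in Y$. The two expressions are then

$$\tau\,(B+\varphi(y))\qquad\text{and}\qquad\tau\,(\varphi(y)-\ell_i(y)).$$

By Lemma 1, $x^*=0$ is optimal, and scenario $i$ is ineffective exactly when $\ell_i\le\varphi$ on $Y$.

*Step 3: function values from minorants.* Let $D=2+\sum_j(\|a_j\|_1+1)$. Let $\mathcal K\subset\mathbb R^{m+1}$ be the convex body of affine functions $\ell$ that satisfy $\ell\le\varphi$ on $Y$ and have all coefficients in $[-D,D]$. It contains the Euclidean ball of radius $1/(m+1)$ around the constant function $-1$. It also contains every affine piece of $\varphi$. Hence $\varphi(y)=\max_{\ell\in\mathcal K}\ell(y)$, and each required value can be computed with polynomially many weak membership queries.

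A query $\ell$ is rejected directly if it violates the coefficient bounds or has $\ell(0)>0=\varphi(0)$. Otherwise it has the form (5), with $B=(m+2)D$, $w=B+\ell(0)$ and $g=\nabla\ell/w$. Exact membership of a sufficiently close point is a valid weak answer. So we may round $w$ and $g$ toward zero on a common dyadic grid of polynomial bit length, and test the rounded point.

Run the $3N$ optimizations side by side. Each round of queries is answered by one instance from Step 2. It has at most $4N+2m+2$ scenarios, and its data have a common denominator and $\mathrm{poly}(m,L)$ bits. There are $\mathrm{poly}(m,L)$ rounds, which proves (ii).

For (iii), Williams [13] shows that under SETH no $O(N^{2-\zeta})$ algorithm decides whether two lists of $N$ vectors in $\{0,1\}^m$, with $m=\lceil\log^2N\rceil$, contain an orthogonal pair. Apart from the trivial case of a zero vector, this is an instance of Hopcroft's problem. □

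## 5 Discussion and future research

The conclusions of this study are as follows.

- For $m\ge2$, the conditions of [11] classify every scenario that can be classified from the report.
- At high accuracy and with $m\ge2$, the remaining scenarios cost as many passes as $\kappa$ complete solves, up to absolute constants.
- Affine costs permit a saving in fixed dimension. Under SETH, no fixed power of $n$ can be saved when the dimension grows.

The oracle bounds are worst-case over the instances with a given report. They are consistent with the experiments in [11], where $U$ is small. They also rely on the oracle returning one subgradient rather than the whole subdifferential at $x^*$.

We have not determined the complexity at coarse accuracy, or the sharp number of single evaluations for randomized algorithms or growing $m$. It would also be useful to find the analogue of $\kappa$ for Wasserstein ambiguity sets and for multistage problems.

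## Appendix

### A-1 Hidden sign arrays

The next lemma is a variant of the string-guessing construction of Braun, Guzmán and Pokutta [2], which builds on [9]. We need a form that hides the sign of the minimum.

**Lemma A-1** *For each $\pi=(\pi^1,\dots,\pi^R)\in(\{\pm1\}^d)^R$ there is a piecewise linear test function $u^\pi$ that is at most $-16^{-R}/6$ at some point of norm at most $1/3$. Moreover, there is an* inspection *procedure that, given $\xi$, reads signs of $\pi$ one at a time and has these properties.*

*(i) The next sign to be read is determined by $\xi$ and the signs already read, and at least one of its two values stops the inspection.*

*(ii) If the inspection stops, then $u^\pi(\xi)>0$, and the signs read determine this value and a subgradient. These are also valid for $(u^\pi)_+$.*

*(iii) If it does not stop, it reads all $dR$ signs.*

*Proof* Put $\xi^0=0$ and $\xi^t=\xi^{t-1}+4^{-t}\pi^t$. Define

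$$\psi_t(\xi)=4^{-t}\big(\|\xi-\xi^t\|-4^{-t}/2\big),\qquad u^\pi=\max_{1\le t\le R}\psi_t.$$

Since $\|\xi^t\|\le1/3$, this is a test function. Since $\|\xi^R-\xi^t\|\le4^{-t}/3$, we have $u^\pi(\xi^R)\le-16^{-R}/6$.

The inspection goes through $t=1,\dots,R$. At level $t$ it reads the signs $\pi^t_l$ in non-increasing order of $|\xi_l-\xi^{t-1}_l|$, with ties broken by index. It stops as soon as $\pi^t_l(\xi_l-\xi^{t-1}_l)\le0$. This gives (i) and (iii).

Suppose it stops at $(t,l)$. Then $|\xi_l-\xi^t_l|=|\xi_l-\xi_l^{t-1}|+4^{-t}$, and no unread coordinate of $\xi-\xi^t$ is larger in absolute value. So the signs read determine a value and a subgradient of each of $\psi_1,\dots,\psi_t$.

Also $D:=\|\xi-\xi^t\|\ge4^{-t}$, whence $\psi_t(\xi)\ge4^{-t}D/2>0$. If $t<R$, then $4^{-t-1}\le\|\xi-\xi^{t+1}\|\le5D/4$, so

$$\psi_{t+1}(\xi)\le\tfrac5{16}4^{-t}D<\psi_t(\xi).$$

By induction, no later term attains the maximum. This proves (ii). □

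### A-2 An adversary for sums in one variable

Modifying the components that have not been queried is the usual idea behind deterministic finite-sum bounds [1,15]. Here it is applied on nested intervals.

**Lemma A-2** *There is an absolute constant $\alpha\in(0,\frac12]$ with the following property. For $R\ge1$ and $J$ divisible by 4, an adversary can answer queries to $J$ univariate test functions so that:*

*(i) the answers are always consistent with test functions whose mean is nonnegative;*

*(ii) after fewer than $RJ/4$ queries, they are also consistent with test functions whose mean equals $-(\alpha/4)^{2R+2}/9$ at some point of $[-\frac13,\frac13]$.*

*Proof* Fix a $C^2$ function $\chi$ that vanishes outside $(-1,1)$ and satisfies $\chi(s)=s$ on $[-\frac12,\frac12]$. Choose $\alpha\in(0,\frac12]$ with $\alpha|\chi''|\le1$. Put $\rho_t=(\alpha/4)^t/3$, $\nu_0=0$ and $\nu_{t+1}=\nu_t-\alpha^2\rho_t^2/4$.

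The adversary keeps convex $C^1$ functions $\phi_j$ and answers according to $u_j=(\phi_j-\nu_R)/4$. Initially $\phi_j(\xi)=\xi^2$ on $I_0=[-\frac13,\frac13]$, extended by its tangent lines. At the start of stage $t$ there is an interval $I_t=[\xi_t-\rho_t,\xi_t+\rho_t]$ such that:

- each $\phi_j(\xi)-\xi^2$ is affine on $I_t$;
- the mean of the $\phi_j$ is $(\xi-\xi_t)^2+\nu_t$ on $I_t$, so its global minimum is $\nu_t$;
- at most $J/4$ earlier queries lie in $I_t$.

After at most $J/4$ further queries, at least $J/2$ functions have never been queried in $I_t$. To exactly $J/2$ of them, add

$$\mp2\alpha\rho_t^2\,\chi\big((\xi-\xi_t)/\rho_t\big),$$

using the same sign for all. This preserves convexity and all earlier answers. On the middle half of $I_t$, the mean becomes $(\xi-\xi_{t+1})^2+\nu_{t+1}$, where $\xi_{t+1}=\xi_t\pm\alpha\rho_t/2$.

The two candidates for $I_{t+1}$ are disjoint and lie in that middle half. One of them contains at most $J/4$ queries. Choosing the corresponding sign restores the three properties.

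The $\phi_j$ never change outside $I_0$. So they are $\frac23$-Lipschitz and $|\phi_j(0)|\le\frac13$. Since $|\nu_R|\le\frac13$, the $u_j$ are test functions.

The adversary advances one stage after every $J/4$ queries, and makes no changes once it reaches stage $R$. At any moment it can complete the remaining stages up to $R$, which makes the minimum of the mean of the $u_j$ equal to $0$. This gives (i).

If fewer than $RJ/4$ queries have been made, it can instead continue to stage $R+1$. The minimum is then $(\nu_{R+1}-\nu_R)/4=-(\alpha/4)^{2R+2}/9$, attained at $\xi_{R+1}\in I_0$. This gives (ii). □
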